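# Worst-Case Limits of Importance Sampling for Tail Probabilities of the De-biased Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small p-values for a de-biased group Lasso can often be computed much faster by importance sampling than by the parametric bootstrap. We determine the exponent of the largest gain that can be guaranteed over normalized designs. We assume Gaussian errors, bounded group sizes, a penalty $\tau$ that exceeds the noise level $\omega$ by a constant factor, a small bias factor $\mu$, and a compatibility condition at the plug-in parameter. Let the observed statistic $t$ be a fixed multiple of $t_*=2(\tau-\omega)/\mu$, and let $q$ be its p-value. A new sampler has relative variance at most $e^{-(\iota-o(1))t^2}/q$, where $\iota\le 1/2$ is explicit. Whenever $\iota<1/2$, we construct Lasso designs, with nearly collinear columns, showing that $\iota$ cannot be improved. This holds unconditionally for importance samplers whose proposals are insensitive to super-exponentially small changes of the design. It holds for all algorithms under the randomized strong exponential time hypothesis. For the simplest de-biased estimator, with zero nuisance coefficients, $t_*$ is a sharp threshold. Polynomially many fits suffice for $t\le t_*-2\tau$, while approximating $q$ is NP-hard, under randomized reductions, near any larger fixed multiple of $t_*$.

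## 1 Introduction

De-biased estimators are a standard basis for significance tests in high-dimensional regression (Zhang and Zhang 2014; van de Geer et al. 2014; Javanmard and Montanari 2014; Mitra and Zhang 2016). Their normal limit describes the center of the sampling distribution. Large-scale screening needs the far tail, where the parametric bootstrap takes about $1/q$ fits to estimate a p-value $q$. Zhou (2014) and Zhou and Min (2016) used estimator augmentation to replace the bootstrap by importance sampling, and observed gains of many orders of magnitude in simulations. The latter paper names the design of efficient Monte Carlo algorithms as a direction for further work. We ask how efficient such algorithms can be.

### 1.1 Tail probabilities in group inference

Given a plug-in parameter $\tilde\beta\in\mathbb R^p$, the bootstrap model is
$$y=X\tilde\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\mathbf I_n).$$
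The predictors form $J\ge2$ groups, the largest of size $m$. The group Lasso (Yuan and Lin 2006) is
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\tfrac12\|y-X\beta\|^2+\tau\sum_{j=1}^J\|\beta_{(j)}\|\Big\}.\tag{1.1}$$
The response has been divided by $\sigma$ and the design by $\sqrt n$. Thus $\tau=\sqrt n\lambda w/\sigma$ in the notation of Zhou and Min (2016), with a common weight $w$. If the minimizer is not unique, we fix a measurable choice.

**Assumption 1.** The operator norms satisfy $\|X_{(j)}\|\le1$ for all $j$, and the columns of $X_{(1)}$ are orthonormal.

We test the first group. Let $Z$ be a score matrix with orthonormal columns and the same size as $X_{(1)}$, such that $\Gamma=Z^{\mathsf T}X_{(1)}$ is invertible. The de-biased estimator and its standardized error are
$$\hat b_{(1)}=\hat\beta_{(1)}+\Gamma^{-1}Z^{\mathsf T}(y-X\hat\beta),\qquad D=\Gamma(\hat b_{(1)}-\tilde\beta_{(1)}).$$
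This covers every estimator $\hat\beta+\hat\Theta X^{\mathsf T}(y-X\hat\beta)$ for which the first diagonal block of $\hat\Theta X^{\mathsf T}X$ is the identity. The simplest choice, $\hat\Theta=\mathbf I_p$, corresponds to $Z=X_{(1)}$. For an observed value $t>0$, the task is to approximate
$$q=\mathbb P(\|D\|\ge t)$$
to within a constant factor.

Three quantities govern the answer. The first is the bias factor $\mu=\max_{j\ne1}\|Z^{\mathsf T}X_{(j)}\|$, as in Zhang and Zhang (2014), which we take to be positive. The second is the smallest singular value $\rho\in(0,1]$ of $\Gamma$. The third is the noise level $\omega>\sqrt m$, defined by
$$\omega^2-m-m\log(\omega^2/m)=2\log J.\tag{1.2}$$
It satisfies $\sqrt{2\log J}\le\omega\le\sqrt m+\sqrt{2\log J}$. We assume $\tau>\omega$ and put
$$t_*=2(\tau-\omega)/\mu .$$

### 1.2 Contributions of this work

We study small $\mu$, with $\tau/\omega$, $t/t_*$ and $\rho$ close to fixed values, bounded groups, and a compatibility condition at $\tilde\beta$. We give a sampler that improves on the bootstrap by a factor $e^{(\iota-o(1))t^2}$ on every design, for an explicit $\iota=\iota(t/t_*,\rho)\le1/2$. It inflates the error variance along a few randomly chosen groups.

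The main result is a matching lower bound whenever $\iota<1/2$. It applies unconditionally to importance samplers with stable proposals, in the sense of Theorem 2.2(b). It applies to all algorithms under the randomized strong exponential time hypothesis (SETH). This hypothesis says that no $c<1$ allows $k$-SAT on $\nu$ variables to be solved in randomized time $O(2^{c\nu})$ for every $k$; see Impagliazzo and Paturi (2001). The hard designs have singleton groups, unique solutions and the usual bias factor $\mu=O(\sqrt{\log p/n})$, but some of their columns are nearly collinear.

The closest work is that of Zhou (2014) and Zhou and Min (2016), where the evidence for efficiency is numerical. We know of no earlier variance bound for this problem that holds across designs, and of no lower bound. General rare-event methods use dominating points (Sadowsky and Bucklew 1990) or a local expansion of the boundary of the event (Li et al. 2026; Wang et al. 2026). Our variance bound has the same form as that of Owen et al. (2019), who treat a union of explicitly listed events. Bellec and Tsybakov (2016) bound the prediction error of the Lasso and group Lasso at every confidence level. Computational lower bounds such as that of Zhang et al. (2014) concern the construction of an estimator. Here the estimator is easy to compute, and the difficulty lies in its sampling distribution.

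The sampler borrows two ideas. One is Maurey's sampling argument (Pisier 1981), in the greedy form due to Jones (1992). Barron et al. (2008) used such approximations to interpret the $\ell_1$ penalty as a code length; see also Chatterjee and Barron (2014). Our Lemma A.1 is a version of that calculation for Gaussian mixtures over groups. The other is to credit each sample to a single component of a mixture, as in the maximum heuristic of Veach and Guibas (1995).

Throughout, $\bar\rho=\sqrt{1-\rho^2}$, $P_1=X_{(1)}X_{(1)}^{\mathsf T}$ and $P=\mathbf I_n-P_1$. An *importance sampler* draws a pair $(y,W)$ with $W\ge0$ such that, for every Borel set $G$, the mean of $W\mathbf 1\{y\in G\}$ is the model probability of $\{y\in G,\ \|D\|\ge t\}$. Its *proposal* is the law of the drawn $y$, and its *relative variance* is $\operatorname{Var}(W)/q^2$. The bootstrap has relative variance $(1-q)/q$.

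## 2 The Basic Idea

We first explain where the exponent comes from, and then state the main theorem.

### 2.1 The KKT conditions

Let $r=y-X\hat\beta$. The KKT conditions for (1.1) are $X_{(j)}^{\mathsf T}r=\tau S_{(j)}$, where $\|S_{(j)}\|\le1$ and $\langle S_{(j)},\hat\beta_{(j)}\rangle=\|\hat\beta_{(j)}\|$. Put
$$h=\hat\beta-\tilde\beta,\qquad H=\sum_{j\ne1}X_{(j)}h_{(j)},\qquad B=\sum_{j\ne1}\|h_{(j)}\|.$$
Then
$$D=\Gamma h_{(1)}+Z^{\mathsf T}r=Z^{\mathsf T}\varepsilon-Z^{\mathsf T}H,\qquad \|Z^{\mathsf T}H\|\le\mu B.\tag{2.1}$$
A large value of $D$ can therefore come from the linear term or from the remainder.

As motivation, take $\tilde\beta=0$. Then $\|\varepsilon\|^2\ge4\langle r,X\hat\beta\rangle\ge4\tau B$, so a noise vector of length $v$ produces $B\le v^2/(4\tau)$. One expects typical noise in the other directions to lower the threshold from $\tau$ to $\tau-\omega$. An excursion of length $v$ orthogonal to $X_{(1)}$ could then add $v^2/(2t_*)$ to the remainder and $\bar\rho v$ to the linear term. An excursion of length $u$ along $X_{(1)}$ adds $\rho u$. This suggests the following rate.

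**Definition 1.** For $x>0$ and $\rho\in(0,1]$, let
$$\iota(x,\rho)=\tfrac12\min\{u^2+v^2:\ u,v\ge0,\ \rho u+\bar\rho v+xv^2/2\ge1\}.\tag{2.2}$$

**Lemma 2.1.** *The function $\iota$ is continuous, nondecreasing in $\rho$, and at most $\min(1/2,1/x)$. It is strictly less than $1/2$ if $\rho<1$. Moreover, $\iota(x,1)=\frac12-\frac12(1-1/x)_+^2$.*

### 2.2 The optimal exponent

Let $A=\{j\ne1:\tilde\beta_{(j)}\ne0\}$.

**Assumption 2.** For some $K,\eta\ge0$ and all $b\in\mathbb R^p$,
$$\sum_{j\in A}\|b_{(j)}\|\le K\|Xb\|+\eta\sum_{j\ne1}\|b_{(j)}\|.$$

If $A$ is empty, this holds for every design with $K=\eta=0$. In general it follows from the usual compatibility condition on $A\cup\{1\}$, with cone constant $1/\eta$ and compatibility constant $\phi_0$. In that case $K=\sqrt{|A|+1}/\phi_0$.

Fix an integer $m_0\ge1$ and numbers $a_0>1$, $x_0>0$ and $\rho_0\in(0,1]$. Put $\iota_0=\iota(x_0,\rho_0)$. Let $\mathcal C(\delta)$ be the class of instances $(X,Z,\tilde\beta,\tau,t)$ with $m\le m_0$ that satisfy Assumption 1, Assumption 2 with $\eta=\delta$ and $K=\delta/\mu$, and
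$$\mu\le\delta,\qquad|\tau/\omega-a_0|\le\delta,\qquad|t/t_*-x_0|\le\delta,\qquad|\rho-\rho_0|\le\delta.$$

**Theorem 2.2.** *Let $\xi>0$.*

*(a) If $\delta$ is small enough, Algorithm 1 is an importance sampler with $W\le e^{-(\iota_0-\xi)t^2}$ on every instance in $\mathcal C(\delta)$. Its relative variance is at most $e^{-(\iota_0-\xi)t^2}/q$.*

*For the next two parts, suppose that $\iota_0+\xi<\ell<1/2$, and let $\delta>0$ be arbitrary.*

*(b) For arbitrarily large $n$, there is a finite family in $\mathcal C(\delta)$ with the following properties. Its members have $q\ge e^{-\ell t^2}$ and differ only in $X$, by at most $2^{-n^{3/2}}$ in each entry. If the proposals of an importance sampler on these instances are within total variation distance $2^{-n}$ of one another, then on some member its relative variance is at least $e^{-(\iota_0+\xi)t^2}/q$.*

*(c) On rational instances in $\mathcal C(\delta)$, distinguishing $q\ge e^{-\ell t^2}$ from $q\le6e^{-t^2/2}$ is NP-hard under randomized reductions. If a bounded-error randomized algorithm does so in time*
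$$\operatorname{poly}(\text{input length})\cdot e^{(\ell-\iota_0-\xi)t^2},$$
*then randomized SETH is false.*

*The instances used in (b) and (c) have singleton groups, $\tilde\beta=0$, $p>n$, columns in general position, $t^2\asymp n$ and $\mu=O(\sqrt{\log p/n})$. They have $Z=X_{(1)}$ if $\rho_0=1$.*

By (a) and Chebyshev's inequality, $O(e^{(\ell-\iota_0+\xi)t^2})$ fits solve the problem in (c) when $\delta$ is small. The upper and lower exponents therefore agree. The bootstrap takes about $e^{\ell t^2}$ fits. Since $\iota_0\le1/x_0$, the fraction of that exponent which can be saved in the worst case tends to zero as $x_0\to\infty$.

**Remark 1.** Part (a) gives $q\le e^{-(\iota_0-\xi)t^2}$, and in (b) we may take $\ell$ arbitrarily close to $\iota_0$. Hence $\iota_0$ is also the worst-case rate of decay of the tail of $D$, with no complexity assumption. Whenever $\iota_0<1/2$, the normal approximation can understate the p-value by an exponential factor.

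## 3 Importance Sampling

This section describes the sampler and gives a finite-sample bound. Proofs are in Appendix A. Under Assumptions 1 and 2, define
$$g=\tau(1-\mu/\rho-2\eta)-\omega,\qquad L=\tau(2K+\bar\rho/\rho),$$
and suppose that $g>0$.

### 3.1 Proposal distribution

Put
$$c^2=\omega^2/m-1,\qquad\kappa=(\omega^2-m)/\omega,\qquad\bar k=\lceil t^2/(2\kappa g)\rceil.$$
A *label* is a sequence $\mathbf j=(j_1,\dots,j_k)\in\{1,\dots,J\}^k$ with $0\le k\le\bar k$. It is given probability $\pi(\mathbf j)=(\bar k+1)^{-1}J^{-k}$. Let $Q$ be the projection onto the span of the columns of $X_{(1)}$ and $Z$. Define
$$\Sigma_\varnothing=\mathbf I_n+t^2Q,\qquad \Sigma_{\mathbf j}=\mathbf I_n+t^2P_1+c^2\sum_{i=1}^kPX_{(j_i)}X_{(j_i)}^{\mathsf T}P\quad(k\ge1).$$
Writing $\phi(\cdot\,;\Sigma)$ for the density of $\mathcal N_n(0,\Sigma)$, put
$$\Lambda_{\mathbf j}(\varepsilon)=\pi(\mathbf j)\,\phi(\varepsilon;\Sigma_{\mathbf j})/\phi(\varepsilon;\mathbf I_n).$$

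This mixture has too many components for its density to be evaluated term by term. We use the group Lasso solution to find one component that explains the sample well. Suppose $B>0$, and let $z_j=PX_{(j)}h_{(j)}/\|h_{(j)}\|$ for each $j\ne1$ with $h_{(j)}\ne0$. Then $\bar z=PH/B$ is a convex combination of the $z_j$. The *greedy label* of length $k$ is found by starting from $d_0=\varepsilon-\kappa k\bar z$ and choosing $j_i$, for $i=1,\dots,k$, to minimize the norm of
$$d_i=d_{i-1}-\kappa(z_{j_i}-\bar z).$$
All ties are broken by a fixed rule.

**Algorithm 1.**

1. Draw $\mathbf j\sim\pi$ and $\varepsilon\sim\mathcal N_n(0,\Sigma_{\mathbf j})$.
2. Solve (1.1) for $y=X\tilde\beta+\varepsilon$ and calculate $D$.
3. List the empty label and, if $B>0$, the greedy labels of lengths $1,\dots,\bar k$. Let $\mathbf j^*(\varepsilon)$ be the listed label with the largest likelihood ratio $\Lambda$ at $\varepsilon$.
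4. Return $W=\mathbf 1\{\|D\|\ge t,\ \mathbf j=\mathbf j^*(\varepsilon)\}/\Lambda_{\mathbf j}(\varepsilon)$.

Each draw takes one exact fit and a number of further operations polynomial in $n$, $p$ and $\bar k$.

### 3.2 Efficiency

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and $g>0$. Let $R=t\sqrt{2\iota(t\mu/(2g),\rho)}$. Then Algorithm 1 is an importance sampler, and*
$$W\le\overline W:=(\bar k+1)(1+t^2)^m\exp\big\{\tfrac12+\kappa g-\tfrac12(R-L)_+^2\big\}.$$
*Consequently $q\le\overline W$, and the relative variance is at most $\overline W/q$.*

**Corollary 3.2.** *Suppose that Assumption 1 holds, $Z=X_{(1)}$, $A=\varnothing$ and $t\le t_*-2\tau$. Take $K=\eta=0$. If $m$ is bounded and $g/\omega$ is bounded away from zero and infinity, then the relative variance of Algorithm 1 is bounded by a polynomial in $J$ and $t$.*

**Example 1.** Let $Z=X_{(1)}$ and $A=\varnothing$, in the regime of Theorem 2.2. Up to $t_*-2\tau$, polynomially many fits suffice. Near any fixed ratio $t/t_*>1$, the problem is NP-hard by Theorem 2.2(c). There Lemma 2.1 gives
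$$(\tfrac12-\iota)t^2=\tfrac12(t-t_*)^2.$$
Letting $\ell\uparrow1/2$ shows that, under randomized SETH, this is the leading term in the logarithm of the worst-case cost of checking a normal p-value.

## 4 Lower Bounds

We turn a Boolean formula into a Lasso design with three kinds of columns besides $X_1$. The first kind reads a truth assignment from the signs of the noise. The second kind produces a large remainder in (2.1), at the least cost allowed by (2.2). The third kind takes the place of the second, and removes the remainder, unless the assignment satisfies the formula. Proofs are in Appendix B.

### 4.1 The design

Let $F$ be a CNF formula on $\nu$ variables with at most $k$ literals per clause, where $k\ge3$ is fixed and $\nu$ is large. Let $(u_0,v_0)$ attain the minimum in (2.2) at $(x_0,\rho_0)$. Since $\iota_0<1/2$, we have $v_0>0$.

Fix a small rational $\theta>0$ that does not depend on $k$. Constants denoted by $C$ depend only on $(a_0,x_0,\rho_0)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to\infty$, and $a\approx b$ means $|a/b-1|\le\theta$. Choose the following parameters.

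- Rationals $\rho>0$ and $\bar\rho\ge0$ with $\rho^2+\bar\rho^2=1$, within $\theta$ of $\rho_0$ and $\sqrt{1-\rho_0^2}$ respectively. Take $\rho=1$ if $\rho_0=1$.
- An integer $M$ such that the expected maximum of $M$ independent absolute standard normal variables is at least $(1-\theta)\sqrt{2\log 2M}$. This expectation is always at most $\sqrt{2\log2M}$.
- The least perfect square $N$ with $(2M)^N\ge\nu^{(k+3)/\theta}$. Put $\omega_0=\sqrt{2N\log2M}$, which is of order $\sqrt{\log\nu}$.
- A perfect square $s\approx(\log\nu)^{3/4}$. After adding dummy variables, split the variables into $d=\nu/s$ blocks of size $s$.
- Integers $\tau$ and $t$ with $\tau\approx a_0\omega_0$ and
$$(\ell-\iota_0-\xi/2)\,t^2\approx\nu\log2.\tag{4.1}$$
- With $g_0=\tau-\omega_0$, rationals $\mu_0\approx2x_0g_0/t$, $\gamma\approx2g_0/(v_0t)$ and $\alpha\approx\sqrt{\tau/d}$, each with $O(\log\nu)$ bits.

Finally put
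$$\gamma'=(\mu_0+\bar\rho\gamma)/\rho,\qquad d'=\lceil1/(\theta\gamma^2)\rceil,\qquad\zeta=2^{-\nu^2}.$$
The numbers $\mu_0,\gamma,\gamma',\alpha$ tend to zero, and both $d'$ and $\tau d$ are $o(\nu)$.

The space $\mathbb R^n$ is the orthogonal sum of the coordinate axes $e_1,e_2,e_3,f_1,\dots,f_d$, of $d$ copies of $\mathbb R^s$, and of $d'$ copies of $(\mathbb R^M)^N$. We write $y_1,y_2,y_3$ for the first three coordinates of $y$. We write $y^i$ for its part in the $i$th copy of $\mathbb R^s$, and $y^{[l]}$ for its part in the $l$th copy of $(\mathbb R^M)^N$. In the latter copy, let $\mathcal Z_l$ consist of the $(2M)^N$ unit vectors that have exactly one nonzero entry, equal to $\pm N^{-1/2}$, in each factor $\mathbb R^M$. Put $\|y^{[l]}\|_*=\max_{z\in\mathcal Z_l}\langle z,y\rangle$.

For $\sigma\in\{\pm1\}^s$, regarded as a vector in the $i$th copy of $\mathbb R^s$, let
$$c_{i\sigma}=\alpha e_3+\sigma/(2\sqrt s).$$
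We identify $\sigma$ with an assignment to the $i$th block of variables. The *tests* are the following vectors $\psi$, each of norm at most $2k$:

- (T1) $\pm f_i-(\zeta/\tau)e_1$, for each $i$;
- (T2) $-c_{i\sigma}$, for each $i$ and $\sigma$;
- (T3) $\sum_{i\in I}c_{i\sigma_i}-\{|I|-1/(2s\tau)\}e_1$, for each clause and each $(\sigma_i)_{i\in I}$ that falsifies it, where $I$ is the set of blocks that the clause meets.

The matrix $X^\circ$ has first column $e_1$. Its other columns are
$$c_{i\sigma}\pm\tfrac12f_i,\qquad U_z=-\gamma'e_1+\gamma e_2+(1-\theta)z,\qquad V_{z\psi}=\frac{\rho U_z+\mu_0e_1}{\rho+\mu_0}+\zeta^3\psi,\tag{4.2}$$
for all $i$, $\sigma$, $z\in\bigcup_l\mathcal Z_l$ and tests $\psi$. The score is $Z=\rho e_1+\bar\rho e_2$. Its inner products with the three kinds of columns in (4.2) are $0$, $-\mu_0$ and $O(\zeta^3)$.

To obtain $X$, add to each entry outside the first column an independent uniform element of $\{a\zeta^7/n:a=0,\dots,2^{\nu^2}-1\}$. Each column moves by at most $\zeta^6$. All groups are singletons, and $\tilde\beta=0$.

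**Lemma 4.1.** *For small $\theta$ and large $\nu$, the instance is rational, can be built in polynomial time, and belongs to $\mathcal C(\delta)$. It has $p>n\ge\nu$, $t^2\asymp n\asymp\nu$ and $\mu=O(\sqrt{\log p/n})$, with constants independent of $k$. With probability $1-o(1)$, every $n$ columns of $X$ are linearly independent and the columns are in general position.*

The last two properties are the assumptions of Zhou and Min (2016) for singleton groups. General position implies that the Lasso solution is unique for every $y$ (Tibshirani 2013). From now on we fix a perturbation with these properties.

### 4.2 Tail probabilities

Each $V_{z\psi}$ lies almost on the segment between $U_z$ and $e_1$. If both ends have positive coefficients, the KKT inequality for $V_{z\psi}$ forces $\langle\psi,r\rangle$ to be almost nonpositive. In this way a large remainder certifies all the tests at once.

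Call an assignment $(\sigma_1,\dots,\sigma_d)$ *$a$-tight* for $r$ if $\langle c_{i\sigma_i},r\rangle\ge\tau-a$ for all $i$. Both lemmas below are for small $\theta$ and large $\nu$.

**Lemma 4.2.** *There is an event $G\subset\{D\ge t,\ \|y\|\le\nu\}$ with $\mathbb P(G)\ge q/2-3e^{-t^2/2}$ on which some assignment is $2\zeta$-tight for $r$, and every $3\zeta$-tight assignment satisfies $F$. In particular, $q\le6e^{-t^2/2}$ if $F$ is unsatisfiable.*

**Lemma 4.3.** *If $F$ is satisfiable, then $q\ge e^{-\ell t^2}$.*

The event behind Lemma 4.3 has probability about $e^{-\iota_0t^2}2^{-\nu}$. A sampler can remove the first factor, which is the cost of pushing the noise outward. The second factor is the cost of guessing a satisfying assignment.

**Remark 2.** Theorem 2.2(b) covers mixtures, with any number of components, of the proposals $\mathcal N_n(X\beta^\dagger,M^\dagger\mathbf I_n)$ used by Zhou and Min (2016). It suffices that the mixing law of $(\beta^\dagger,M^\dagger)$ be common to the family, with $M^\dagger\ge1$ and $\|\beta^\dagger\|_1\le2^n$. Part (c) allows tuning that depends on the design in any way, provided its cost is counted.

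## 5 Discussions

### 5.1 The complete null hypothesis

Zhou and Min (2016) also test $\beta=0$ with the statistic $T=\sum_j\|\hat\beta_{(j)}\|$. Algorithm 1 adapts to this test. Take $P_1=0$ and $P=\mathbf I_n$, let $B$ and $H$ run over all groups, and use only labels of length $k=\lfloor2t/\kappa\rfloor$, assuming $2t\ge\kappa$. The KKT conditions give $\langle\varepsilon,\bar z\rangle=T\|\bar z\|^2+\tau$. Lemma A.1 then bounds the weight on $\{T\ge t\}$ by $\exp\{-(2t-\kappa)(\tau-\omega)\}$, for every design with $\|X_{(j)}\|\le1$. We do not claim a matching lower bound for this statistic.

### 5.2 Concluding remarks

In the regime of Theorem 2.2, the gain that importance sampling can guarantee is, to exponential order, the reciprocal of the largest p-value that any design can have at the same $t$. When $\iota<1/2$, any further rarity may reflect a combinatorial search, which under randomized SETH no algorithm can shorten by an exponential factor. All block norms agree on singleton groups, so the lower bounds apply to every block Lasso. The upper bound is proved for the Euclidean norm.

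These are worst-case results, and we make no claim about the numerical performance of Algorithm 1. Larger gains may be possible under a restricted eigenvalue condition on all sparse supports, which our designs do not satisfy. For $\rho<1$, the score in our construction is prescribed and is not computed by a nodewise Lasso. The optimal exponents under either restriction remain open.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 2.1

Use polar coordinates in (2.2), and put $\varphi_0=\arccos\rho$. Solving a quadratic equation for the radius gives
$$(2\iota)^{-1/2}=\max_{0\le\varphi\le\pi/2}\tfrac12\Big\{\cos(\varphi-\varphi_0)+\sqrt{\cos^2(\varphi-\varphi_0)+2x\sin^2\varphi}\Big\}.$$
This proves continuity. If $\varphi_0$ increases to $\varphi_0'$, replace $\varphi$ by $\max(\varphi,\varphi_0')$. Neither the cosine nor the sine decreases, which proves monotonicity.

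The points $(\rho,\bar\rho)$ and $(0,\sqrt{2/x})$ are feasible in (2.2), and the first is strictly feasible if $\rho<1$. This gives the stated bounds. For $\rho=1$ we minimize $u^2+2(1-u)/x$ over $u\in[0,1]$, and the minimizer is $\min(1,1/x)$. ∎

### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $\mathbf j$ be the greedy label of length $k\ge1$. Put $w=\kappa k$ and $Y=[PX_{(j_1)}\mid\cdots\mid PX_{(j_k)}]$. Then*
$$\log\frac{J^{-k}\phi(\varepsilon;\mathbf I_n+c^2YY^{\mathsf T})}{\phi(\varepsilon;\mathbf I_n)}\ \ge\ w\langle\varepsilon,\bar z\rangle-\tfrac12w^2\|\bar z\|^2-w\omega.$$

*Proof.* Average $\|d_{i-1}-\kappa(z_j-\bar z)\|^2$ over $j$ with weights $\|h_{(j)}\|/B$. Since $\|z_j\|\le1$, the average is at most $\|d_{i-1}\|^2+\kappa^2$. The greedy choice therefore gives
$$\Big\|\varepsilon-\kappa\sum_iz_{j_i}\Big\|^2=\|d_k\|^2\le\|\varepsilon-w\bar z\|^2+k\kappa^2.\tag{A.1}$$
By the Woodbury identity, the logarithm of the ratio of the two densities is
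$$-\tfrac12\log\det(\mathbf I+c^2Y^{\mathsf T}Y)+\max_b\Big\{\tfrac12\|\varepsilon\|^2-\tfrac12\|\varepsilon-Yb\|^2-\frac{\|b\|^2}{2c^2}\Big\}.$$
Hadamard's inequality bounds the determinant by $(1+c^2)^{mk}$. Take the $i$th block of $b$ to be $\kappa h_{(j_i)}/\|h_{(j_i)}\|$ and apply (A.1). The left side in the lemma is then at least
$$w\langle\varepsilon,\bar z\rangle-\tfrac12w^2\|\bar z\|^2-k\Big\{\log J+\tfrac m2\log(1+c^2)+\tfrac12\kappa^2(1+c^{-2})\Big\}.$$
By (1.2), the first two terms in braces add up to $(\omega^2-m)/2$. The third has the same value. Their total is $\kappa\omega$. ∎

**Lemma A.2.** *If $B>0$, then $\langle\varepsilon,\bar z\rangle\ge B\|\bar z\|^2+g+\omega-L\|\bar z\|$.*

*Proof.* Apply Assumption 2 with $b_{(j)}=h_{(j)}$ for $j\ne1$ and $b_{(1)}=-X_{(1)}^{\mathsf T}H$, so that $Xb=PH$. Together with the KKT conditions, this gives
$$\langle r,H\rangle\ge\tau\Big(B-2\sum_{j\in A}\|h_{(j)}\|\Big)\ge\tau(1-2\eta)B-2\tau K\|PH\|.$$
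Next, $Z^{\mathsf T}H=\Gamma X_{(1)}^{\mathsf T}H+Z^{\mathsf T}PH$ and $\|PZ\|=\bar\rho$. Hence
$$\|X_{(1)}^{\mathsf T}H\|\le(\mu B+\bar\rho\|PH\|)/\rho.$$
Finally, $\varepsilon=r+Xh$ implies
$$\langle\varepsilon,PH\rangle=\|PH\|^2+\langle r,H\rangle-\langle X_{(1)}^{\mathsf T}r,X_{(1)}^{\mathsf T}H\rangle.$$
Insert the two bounds, use $\|X_{(1)}^{\mathsf T}r\|\le\tau$, and divide by $B$. ∎

### A.3 Proof of Theorem 3.1

For each $\varepsilon$, exactly one label equals $\mathbf j^*(\varepsilon)$. Summing over labels gives
$$\mathbb E[W\mathbf 1\{y\in G\}]=\int\mathbf 1\{y\in G,\ \|D\|\ge t\}\,\phi(\varepsilon;\mathbf I_n)\,d\varepsilon,$$
so the algorithm is an importance sampler. Suppose that $\|D\|\ge t$. We must find a listed label with $\Lambda_{\mathbf j}(\varepsilon)\ge1/\overline W$.

Put $u=\|P_1\varepsilon\|$, $v_1=\|(Q-P_1)\varepsilon\|$, $v_2=2\sqrt{gB}$ and $x=t\mu/(2g)$. Write $\|Z^{\mathsf T}\varepsilon\|=\langle z,\varepsilon\rangle$ for a unit vector $z$ in the column space of $Z$. Then $\rho'=\|P_1z\|\ge\rho$, and (2.1) gives
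$$t\le\rho'u+\sqrt{1-\rho'^2}\,v_1+xv_2^2/(2t).$$
By (2.2) and Lemma 2.1, $u^2+\max(v_1,v_2)^2\ge R^2$ and $R\le t$.

We use the following fact. Suppose the variance is multiplied by $1+t^2$ on a subspace of dimension at most $2m$, and the projection of $\varepsilon$ on it has length at least $a$, where $a\le t$. Then the log density at $\varepsilon$ increases by at least
$$\frac{a^2t^2}{2(1+t^2)}-m\log(1+t^2)\ \ge\ \tfrac12a^2-\tfrac12-m\log(1+t^2).\tag{A.2}$$

If $u^2+v_1^2\ge R^2$, then (A.2) with $a=R$ shows that the empty label suffices.

Otherwise $u^2+v_2^2\ge R^2$. Put $u'=\min(u,R)$ and $v=\min(v_2,R)$. Then $u'^2+v^2\ge R^2$, and the triangle inequality in the plane gives
$$u'^2+(v-L)_+^2\ge(R-L)_+^2.\tag{A.3}$$
Let $w_*=v(v-L)_+/(2g)$ and $k=\lfloor w_*/\kappa\rfloor\le\bar k$. If $k=0$, then $(v-L)_+^2/2\le gw_*<\kappa g$. The empty label again suffices, by (A.3) and (A.2) with $a=u'$.

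If $k\ge1$, then $B>0$ and $v>L$. Take the greedy label of length $k$, and put $w=\kappa k$. By Lemma A.2, the lower bound in Lemma A.1 is at least
$$wg+w\big\{(B-w/2)\|\bar z\|^2-L\|\bar z\|\big\}.$$
Since $B\ge v^2/(4g)$ and $w\le w_*$, we have $B-w/2\ge vL/(4g)$. The expression in braces is therefore at least $-Lg/v$, and the whole is at least
$$wg(1-L/v)\ge\tfrac12(v-L)^2-\kappa g.$$
The Gaussian densities factor over the ranges of $P_1$ and $P$. Adding (A.2) with $a=u'$ and using (A.3) gives $\Lambda_{\mathbf j}(\varepsilon)\ge1/\overline W$.

Thus $W\le\overline W$ in all cases, and $\mathbb EW^2\le\overline Wq$. ∎

### A.4 Proofs of Theorem 2.2(a) and Corollary 3.2

On $\mathcal C(\delta)$ we have $\tau\asymp\mu t$ and $\tau>1$, for small $\delta$. Hence, uniformly as $\delta\to0$,
$$t\to\infty,\qquad L=O(\delta t),\qquad\kappa g\le\tau^2=O(\delta^2t^2),\qquad t\mu/(2g)\to x_0.$$
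Also $\kappa\ge2\log2/\omega$ and $g\asymp\omega$, so $\bar k=O(t^2)$. By the continuity of $\iota$, $t^{-2}\log\overline W\to-\iota_0$. This proves Theorem 2.2(a).

In the corollary, $\rho=1$, $L=0$ and $2g/\mu=t_*-2\tau$. Thus $R=t$. Since $\kappa g=O(\log J)$ and $\bar k=O(1+t^2)$, the bound $\overline W$ is at most $e^{-t^2/2}$ times a polynomial in $J$ and $t$.

It remains to bound $q$ from below. Consider the event that $\|X_{(j)}^{\mathsf T}P\varepsilon\|<\omega+g=\tau(1-\mu)$ for all $j\ne1$. Let $f(\omega)$ denote the left side of (1.2). The Chernoff bound is $\mathbb P(\chi_m\ge a)\le e^{-f(a)/2}$ for $a\ge\sqrt m$. Since $f'(\omega)\ge0$ and $f''\ge2$, we have $f(\omega+g)\ge2\log J+g^2$. The event therefore has probability at least $1-e^{-g^2/2}$.

On this event, the residual from fitting the first group alone satisfies $\|X_{(j)}^{\mathsf T}r\|<\tau(1-\mu)+\mu\tau=\tau$ for $j\ne1$. Hence every solution vanishes outside the first group, and $D=X_{(1)}^{\mathsf T}\varepsilon$. This vector is independent of $P\varepsilon$, so
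$$q\ge(1-e^{-g^2/2})\,\mathbb P(\chi_1\ge t)\ge(1-e^{-g^2/2})\frac{e^{-t^2/2}}{2(1+t)}.$$
The corollary now follows from Theorem 3.1. ∎

## B Proofs of the Lower Bounds

All inequalities in this appendix are for small $\theta$ and large $\nu$.

### B.1 Proof of Lemma 4.1

Every column in (4.2) has norm at most $1-\theta/4$, so Assumption 1 survives the perturbation. Assumption 2 holds because $A=\varnothing$. The bias factor is $\mu=\mu_0+O(\zeta^6)$, which tends to zero.

There are $O(\nu^k)$ distinct clauses and $2^{sk}=\nu^{o(1)}$, so there are at most $\nu^{k+1}$ tests. Consequently
$$(2M)^N\le p\le\nu^{k+3}(2M)^N\le(2M)^{(1+\theta)N}.$$
Thus $p$ is polynomial in $\nu$, and $\omega_0\le\omega\le(1+\theta)\omega_0$. It follows that $\tau/\omega$ and $t/t_*$ are within $C\theta$ of $a_0$ and $x_0$, so the instance is in $\mathcal C(\delta)$. The entries are rational with $O(\nu^2)$ bits, because $s$ and $N$ are perfect squares.

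We have $n=3+d+\nu+d'NM$ and $\gamma^2\asymp N/t^2$. Hence $n\asymp\nu\asymp t^2$ and $\mu=O(\omega_0/t)=O(\sqrt{\log p/n})$. None of these constants involves $k$.

Finally, we require every $n$ columns to be linearly independent, and every $n+1$ columns with arbitrary signs to be affinely independent. This asks that $2^{O(\nu\log\nu)}$ determinants be nonzero. Each is a nonzero polynomial of degree at most $n$ in the perturbations, since only the column $e_1$ is fixed. Such a polynomial vanishes with probability at most $n2^{-\nu^2}$ (Schwartz 1980). A union bound completes the proof. ∎

### B.2 Perturbation bounds

For any design, comparing the objective at $\hat\beta$ and at $0$ shows that
$$\|r\|\le\nu\quad\text{and}\quad\|\hat\beta\|_1\le\nu^2/2\qquad\text{if }\|y\|\le\nu.$$

**Lemma B.1.** *Suppose that $\|y\|\le\nu$ and that corresponding columns of $X$ and $X'$ are within distance $a$. Then their Lasso residuals satisfy $\|r-r'\|^2\le\nu^3a$.*

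*Proof.* We have $r-r'=X'\hat\beta'-X\hat\beta$. By the KKT conditions,
$$\|r-r'\|^2=\big(\langle r,X'\hat\beta'\rangle-\tau\|\hat\beta'\|_1\big)+\big(\langle r',X\hat\beta\rangle-\tau\|\hat\beta\|_1\big)\le a\nu(\|\hat\beta'\|_1+\|\hat\beta\|_1).\qquad∎$$

For $\|y\|\le\nu$, the solution for $X$ almost satisfies the KKT conditions for $X^\circ$:
$$\|y-r-X^\circ\hat\beta\|\le\zeta^5,\qquad|\langle X_j^\circ,r\rangle|\le\tau+\zeta^5,\qquad\operatorname{sgn}(\hat\beta_j)\langle X_j^\circ,r\rangle\ge\tau-\zeta^5\ \text{ if }\hat\beta_j\ne0.\tag{B.1}$$
For $j=1$ the last two statements hold without error. Let $B_U$ be the signed sum of the coefficients of the columns $U_z$. By (2.1),
$$D=\rho\hat\beta_1+\langle Z,r\rangle,\qquad|D-\langle Z,y\rangle-\mu_0B_U|\le\zeta^2.\tag{B.2}$$

### B.3 Proof of Lemma 4.2

Let $G$ be the event that $D\ge t$ and
$$\|y\|\le\nu,\qquad\langle Z,y\rangle<t-\zeta^2,\qquad\langle Z,r\rangle<t,\qquad\min_i|\langle f_i,y\rangle|>3\zeta.$$
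The residual is the projection of $y$ onto the symmetric convex set $\{r:\|X^{\mathsf T}r\|_\infty\le\tau\}$; see, for example, Bellec and Tsybakov (2016, Proposition 2). Thus $\langle Z,r\rangle$ is an odd, 1-Lipschitz function of $y$. By Gaussian concentration, the third condition fails with probability at most $e^{-t^2/2}$.

The first, second and fourth conditions fail with probability at most $e^{-(\nu-\sqrt n)^2/2}$, $e^{-t^2/2}+\zeta^2$ and $3d\zeta$ respectively. Since $n$ and $t^2$ are $O(\nu)$, the four bounds add up to at most $3e^{-t^2/2}$. As $D$ is odd in $y$, we have $\mathbb P(D\ge t)=q/2$. This gives the bound on $\mathbb P(G)$.

On $G$, (B.2) shows that $\hat\beta_1>0$ and that some $U_z$ has a positive coefficient. Hence $r_1=\tau$ and $\langle U_z,r\rangle\ge\tau-\zeta^5$. Applying (B.1) to $V_{z\psi}$ gives
$$\langle\psi,r\rangle\le2\zeta^2\quad\text{for every test }\psi.\tag{B.3}$$
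By (T1) and (T2), we obtain $|\langle f_i,r\rangle|\le2\zeta$ and $\langle c_{i\sigma},r\rangle\ge-2\zeta^2$ for all $i$ and $\sigma$.

Fix $i$. If all the columns $c_{i\sigma}\pm f_i/2$ had zero coefficients, then $|\langle f_i,X^\circ\hat\beta\rangle|\le k\nu^2\zeta^3$. By (B.1) this would give $|\langle f_i,y\rangle|\le3\zeta$, which is excluded on $G$. So one of them, with index $\sigma_i$, has a nonzero coefficient. Its inner product with $r$ is at least $-2\zeta$, so (B.1) shows that the coefficient is positive and that $\langle c_{i\sigma_i},r\rangle\ge\tau-2\zeta$. The assignment $(\sigma_1,\dots,\sigma_d)$ is therefore $2\zeta$-tight.

If a $3\zeta$-tight assignment falsified a clause, the corresponding test (T3) would have $\langle\psi,r\rangle\ge1/(2s)-3k\zeta$. This contradicts (B.3). Finally, if $F$ is unsatisfiable, then $G$ is empty and $q\le6e^{-t^2/2}$. ∎

### B.4 Proof of Lemma 4.3

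Let $(\sigma_1^*,\dots,\sigma_d^*)$ satisfy $F$. We define an event, solve the Lasso for $X^\circ$ on that event, and then pass to $X$.

*Part 1: The event.* Put $Y_i=\langle\sigma_i^*,y^i\rangle/\sqrt s$. Call block $i$ *aligned* if $\sigma^*_{ij}y^i_j\ge7/\sqrt s$ for all $j\le s$. Let $\bar Y$ be the mean of $Y_i$ given that block $i$ is aligned, so that $\bar Y\sim\sqrt{2s/\pi}$. For a constant $C_1$ to be chosen in Part 3, consider the following conditions.

- (E1) $y_1\ge(u_0+C_1\theta)t$ and $y_2\ge v_0t$.
- (E2) $(1-\theta)\omega_0-2\le\|y^{[l]}\|_*\le\omega_0+2$ for all $l\le d'$.
- (E3) Every block $i\le d$ is aligned, $|Y_i-\bar Y|\le2$ and $|\langle f_i,y\rangle|\le1$.
- (E4) $y_3=(\tau-b/2)/\alpha+2\alpha\sum_i(Y_i-b)$ for some $b\in[\bar Y-4,\bar Y-3]$.

For such $b$ we have $0<b\le\sqrt s\le\tau/2$, and (E3) gives $1\le Y_i-b\le6$.

The first three conditions are independent. Condition (E1) has probability at least $e^{-(\iota_0+C\theta)t^2}$. The variable $\|y^{[l]}\|_*$ has mean in $[(1-\theta)\omega_0,\omega_0]$. It is 1-Lipschitz in $y$, so its variance is at most one. By Chebyshev's inequality, (E2) has probability at least $(3/4)^{d'}=e^{-o(\nu)}$.

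A standard normal variable truncated to a half-line also has variance at most one. Hence (E3) has probability at least
$$\big\{(\tfrac12-3/\sqrt s)^s\cdot\tfrac34\cdot\tfrac12\big\}^d=2^{-\nu}e^{-o(\nu)}.$$
Given (E1)–(E3) and the other coordinates, (E4) asks that $y_3$ lie in an interval of length at least one inside $[0,\tau/\alpha+12\alpha d]$. This has probability at least $e^{-O(\tau d)}=e^{-o(\nu)}$.

Let $E$ be the event that (E1)–(E4) hold and $\|y\|\le\nu$. The last requirement removes probability $e^{-\Omega(\nu^2)}$. By (4.1),
$$\mathbb P(E)\ge2^{-\nu}e^{-(\iota_0+C\theta)t^2-o(\nu)}\ge e^{-\ell t^2},$$
provided $\theta$ is small relative to $\xi$. It remains to prove that $D\ge t$ on $E$.

*Part 2: The columns that read the assignment.* We build a solution $\beta^\circ$ for $X^\circ$, with residual $r^\circ$, in which every $V_{z\psi}$ has coefficient zero. The columns $c_{i\sigma}\pm f_i/2$ use coordinates disjoint from those of $e_1$ and the $U_z$, so the two sets can be treated separately.

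Give $c_{i\sigma_i^*}\pm f_i/2$ the nonnegative coefficients $Y_i-b\pm\langle f_i,y\rangle$. Give the other columns of this kind coefficient zero. Then
$$\langle f_i,r^\circ\rangle=0,\qquad\alpha r_3^\circ=\tau-b/2,\qquad(r^\circ)^i=y^i-(Y_i-b)\sigma_i^*/\sqrt s.$$
The entries of $(r^\circ)^i$ have signs $\sigma_i^*$ and absolute values at least $1/\sqrt s$. Their absolute values add up to $b\sqrt s$. Therefore
$$\langle c_{i\sigma_i^*},r^\circ\rangle=\tau,\qquad\tau/2\le\langle c_{i\sigma},r^\circ\rangle\le\tau-1/s\quad\text{for }\sigma\ne\sigma_i^*.\tag{B.4}$$

*Part 3: The columns that produce the remainder.* On the remaining coordinates, let $r^\circ$ be the projection of $y$ onto the polyhedron
$$\{r:\ r_1\le\tau,\ \langle U_z,r\rangle\le\tau\text{ for all }z\}.$$
On these coordinates $y-r^\circ=\beta_1^\circ e_1+\sum_z\beta_z^\circ U_z$, with nonnegative multipliers that vanish on slack constraints. Put $B_l=\sum_{z\in\mathcal Z_l}\beta_z^\circ$ and $B^\circ=\sum_lB_l$.

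By (E1), $y_1>\tau$. Hence $\beta_1^\circ=y_1-r_1^\circ+\gamma'B^\circ>0$, and so $r_1^\circ=\tau$. It follows that
$$\langle U_z,r^\circ\rangle=\Delta+(1-\theta)\langle z,r^\circ\rangle,\qquad\text{where }\Delta=\gamma y_2-\gamma^2B^\circ-\gamma'\tau.$$
Feasibility and (E2) give, for every $l$,
$$\tau-\Delta\ge(1-\theta)\|(r^\circ)^{[l]}\|_*\ge(1-\theta)\|y^{[l]}\|_*-B_l\ge(1-3\theta)\omega_0-B_l.$$
Average over $l$ and use $1/d'\le\theta\gamma^2$. Since $\gamma y_2\ge2(1-\theta)g_0$, we obtain
$$(1+\theta)\gamma^2B^\circ\ge\gamma y_2-g_0-3\theta\omega_0-\gamma'\tau\ge(1-C\theta)g_0.$$
By the choice of $\mu_0$ and $\gamma$, this gives $\mu_0B^\circ\ge(1-C\theta)x_0v_0^2t/2$, where $C$ does not depend on $C_1$. The point $(u_0,v_0)$ is feasible in (2.2). We can therefore choose $C_1$, depending only on $(a_0,x_0,\rho_0)$, so that
$$\langle Z,y\rangle+\mu_0B^\circ\ge(1+\theta)t.\tag{B.5}$$

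We also need the constraints on the negative side. Choose $l$ with $B_l>0$, and put $w=y^{[l]}-(r^\circ)^{[l]}=(1-\theta)\sum_{z\in\mathcal Z_l}\beta_z^\circ z$. By complementary slackness and (E2),
$$B_l(\tau-\Delta)=\langle w,r^\circ\rangle\le\langle w,y\rangle\le B_l(1-\theta)(\omega_0+2)\le B_l\omega_0.$$
Thus $\Delta\ge g_0$. Every set $\mathcal Z_l$ is symmetric, so for all $z$,
$$\langle U_z,r^\circ\rangle=2\Delta-\langle U_{-z},r^\circ\rangle\ge-\tau+2g_0.\tag{B.6}$$
We have now verified the KKT conditions for the design without the columns $V_{z\psi}$. In particular, $\|r^\circ\|\le\nu$.

*Part 4: The tests.* Every test has $\langle\psi,r^\circ\rangle\le-\zeta$. For (T1) this follows from $\langle f_i,r^\circ\rangle=0$ and $r_1^\circ=\tau$. For (T2) it follows from (B.4). For (T3), a falsifying tuple differs from $\sigma^*$ in some block, so (B.4) gives $\langle\psi,r^\circ\rangle\le-1/(2s)$. Together with (B.6), this yields
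$$-\tau+g_0\le\langle V_{z\psi},r^\circ\rangle<\tau.$$
Hence $\beta^\circ$ solves the Lasso for the whole design $X^\circ$.

Lemma B.1 now gives $\|r-r^\circ\|\le\zeta^2$. Thus $\langle\psi,r\rangle\le-\zeta/2$ for every test. Applying (B.1) to $U_z$ and $e_1$, we find
$$-\tau+g_0/2\le\langle V_{z\psi},r\rangle\le\tau+\zeta^5-\zeta^4/2<\tau-\zeta^5.$$
By (B.1), every $V_{z\psi}$ has coefficient zero in the solution for $X$ as well.

Among the other columns of $X^\circ$, only the $U_z$ have an $e_2$ component. Comparing this coordinate of the two fits gives $\gamma|B_U-B^\circ|\le2\zeta^2$. Since $\mu_0/\gamma$ is bounded, (B.2) and (B.5) imply $D\ge t$. ∎

### B.5 Proof of Theorem 2.2(b) and (c)

For (c), Lemmas 4.1–4.3 give a randomized polynomial-time reduction from $k$-SAT, for each $k\ge3$. Taking $k=3$ proves NP-hardness. By (4.1), for small $\theta$,
$$e^{(\ell-\iota_0-\xi)t^2}\le2^{c\nu}\tag{B.7}$$
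with a constant $c<1$ that does not depend on $k$. An algorithm with the stated running time would therefore solve $k$-SAT in randomized time $2^{(c+o(1))\nu}$ for every $k$.

For (b), take $k=3$. For each assignment $\sigma\in\{\pm1\}^\nu$, let $F_\sigma$ consist of the $\nu$ unit clauses whose only common solution is $\sigma$. These formulas have equally many tests. Corresponding columns of their designs are within distance $15\zeta^3$, which is less than $2^{-n^{3/2}}$.

Let $q_\sigma$ be the p-value and $G_\sigma$ the event of Lemma 4.2 for $F_\sigma$. Lemma 4.3 gives $q_\sigma\ge e^{-\ell t^2}$. Since $\ell<1/2$, it follows that $\mathbb P(G_\sigma)\ge q_\sigma/3$.

The sets $G_\sigma$ are disjoint. Indeed, let $y\in G_\sigma\cap G_{\sigma'}$, with residuals $r$ and $r'$ under the two designs. By Lemma 4.2, $\sigma'$ is $2\zeta$-tight for $r'$. Lemma B.1 gives $\|r-r'\|\le\zeta$, so $\sigma'$ is $3\zeta$-tight for $r$. It therefore satisfies $F_\sigma$, and $\sigma'=\sigma$.

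Let $\mathcal Q_\sigma$ be the proposal used for $F_\sigma$. Any one of these laws gives mass at most $2^{-\nu}$ to some $G_\sigma$. For that $\sigma$,
$$\mathcal Q_\sigma(G_\sigma)\le2^{-\nu}+2^{-n}\le2^{1-\nu}.$$
The Cauchy–Schwarz inequality gives
$$q_\sigma^2/9\le\big(\mathbb E[W\mathbf 1\{y\in G_\sigma\}]\big)^2\le2^{1-\nu}\,\mathbb EW^2.$$
By (B.7), the relative variance on this instance is at least
$$2^\nu/18-1\ \ge\ e^{(\ell-\iota_0-\xi)t^2}\ \ge\ e^{-(\iota_0+\xi)t^2}/q_\sigma.\qquad∎$$
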